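# A SEMIDEFINITE SIZE LOWER BOUND FOR OBJECTIVE-INDEPENDENT CONCAVE PENALTIES OF LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concave exact penalty of Mangasarian and Pang assumes an objective that is bounded below on the polyhedral relaxation. We construct systems of $m$ linear complementarity constraints for which every continuous concave penalty that serves all linear objectives bounded below on the feasible region has semidefinite size at least $2^{m^c}$, for a fixed $c>0$. The coefficients and the penalty parameter may be arbitrarily large. The proof rests on a lower bound for sums of squares that holds under every positive shift.

**Key words.** Complementarity constraints, exact penalty, concave minimization, semidefinite lifts, positive semidefinite rank

**AMS subject classifications.** 90C33, 90C22, 90C60

## 1. Introduction

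Consider the problem

$$
\text{minimize } f(x,y)\quad\text{subject to}\quad (x,y)\in W,\quad 0\le y\perp w\equiv q+Nx+My\ge0, \tag{1}
$$

where $y\in\Re^m$ and $W$ is a polyhedron without lines. Deleting the orthogonality condition leaves a polyhedron $V$. Suppose that (1) is feasible and that $f$ is concave and bounded below on $V$. Mangasarian and Pang [14] proved that

$$
\sum_{i=1}^m\min(y_i,w_i)=\min_{\tau\in[0,1]^m}\ \sum_{i=1}^m\big(\tau_iy_i+(1-\tau_i)w_i\big) \tag{2}
$$

is then an exact penalty on $V$. The left side turns (1) into a concave program and, for linear $f$, the right side turns it into a disjoint bilinear program. Both penalties have size $O(m)$ and are independent of $f$.

Boundedness on $V$ is stronger than solvability of (1). The problem of minimizing $-y$ subject to $0\le y\perp 1$ is solvable, yet $-y+\alpha\min(y,1)$ is unbounded below for every $\alpha$. This defect can always be repaired by replacing the cube in (2) with a subpolytope (Proposition 3.2). We ask whether some repair has a short description.

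In general none does, even if the lower level is a linear program and semidefinite constraints are allowed. For the instances of Theorem 3.3, a continuous concave penalty that is chosen before $f$, and that works for every solvable linear objective, needs a matrix inequality of order $2^{m^c}$.

The difficulty is that $\alpha$ is unrestricted. Lower bounds for linear and semidefinite lifts [1, 11, 12] concern a nonnegative matrix from which a definite amount is subtracted. A large $\alpha$ corresponds to an arbitrarily small shift. For linear lifts, the problem of handling every shift arises in the work of de Oliveira Oliveira and Pudlák [15] and of Hrubeš [10]. See [16] for recent work on nonnegative rank, and [19] for bounds in which bit length is charged. We claim no priority for the linear case. Our contribution is Theorem 2.1, which to our knowledge gives the first superpolynomial bound at every shift for semidefinite lifts of an explicit system.

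## 2. A General Lower Bound

Expectations over finite sets are uniform, $\|F\|^2=\mathbb E F^2$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. On a cube of sign vectors, write $\chi_S(z)=\prod_{i\in S}z_i$. A function is *$K$-high* if its expansion in these monomials has no term of degree at most $K$.

There is $\eta>0$ such that, for infinitely many $\nu$, some 3-regular graph on $\nu$ nodes satisfies $|\delta(A)|\ge\eta|A|$ whenever $|A|\le\nu/2$ [2]. Here $\delta(A)$ is the set of edges leaving the node set $A$. Take such a graph, with $p=3\nu/2$ edges, and signs $c_v$ whose product is $-1$. The equations

$$\chi_{\delta(v)}(z)=c_v\quad\text{for all nodes }v,\qquad z\in\{\pm1\}^p,$$

are inconsistent, as multiplying them shows. Let $\operatorname{viol}(z)\ge1$ be the number that $z$ violates.

For an array $\xi\in\{\pm1\}^{p\times B}$ and $\omega\in[B]^p$, let $\xi_\omega=(\xi_{e,\omega_e})_{e\le p}$. Thus $\omega$ selects one entry from each row. The componentwise product is denoted by $\circ$.

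**THEOREM 2.1.** *There is a constant $C$ such that, for every sufficiently large graph as above, some $B\le p^C$ has the following property. Let $\varepsilon>0$, and let $U$ be a linear space of real functions on $\{\pm1\}^{p\times B}$ containing the constants. If, for all $\omega\in[B]^p$ and $s\in\{\pm1\}^p$, the function*

$$\xi\mapsto\operatorname{viol}(s\circ\xi_\omega)-\varepsilon$$

*is a sum of squares of members of $U$, then $\dim U>2^p$.*

We need five lemmas. Call a space $E$ of functions on a cube *$R$-flat* if $\max F^2\le R\,\mathbb EF^2$ for all $F\in E$. The first lemma is Forster's normalization [3], applied on a subspace as in [9].

**LEMMA 2.2.** *If $E$ contains the constants and $\dim E\le R$, then $hE$ is $R$-flat for some function $h\not\equiv0$.*

*Proof.* Let $\Phi(\xi)\ne0$ list the values of a basis of $E$. Among the nonzero subspaces $\mathcal L$ maximizing $\varrho=\Pr(\Phi\in\mathcal L)/\dim\mathcal L$, take one of least dimension $k$. Then $\varrho\ge1/R$. On positive definite operators on $\mathcal L$, consider the scale-invariant function

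$$J(A)=\mathbb E\big[1_{\Phi\in\mathcal L}\ln(\Phi^TA\Phi)\big]-\varrho\ln\det A.$$

Take a minimizing sequence with eigenvalues $1=e^{t_1}\le\dots\le e^{t_k}$ and convergent orthonormal eigenvectors. Let $\mathcal L_j$ be spanned by the first $j$ limiting eigenvectors. If $\Phi\in\mathcal L\setminus\mathcal L_j$, then $\ln(\Phi^TA\Phi)\ge t_{j+1}-O(1)$ along the sequence. Hence

$$J(A)\ge\sum_{j=1}^{k-1}(t_{j+1}-t_j)\big(\varrho j-\Pr(\Phi\in\mathcal L_j)\big)-O(1).$$

Each last factor is positive, by the minimality of $k$. So the sequence is bounded and $J$ has a minimizer $A$.

Put $h=1_{\Phi\in\mathcal L}(\Phi^TA\Phi)^{-1/2}$. Stationarity gives $\mathbb E[h^2\Phi\Phi^T]=\varrho A^{-1}$. Every $F\in hE$ has the form $h\,c^T\Phi$ with $c\in\mathcal L$, so $F^2\le c^TA^{-1}c=\mathbb EF^2/\varrho$. □

The next lemma adapts to subspaces the entropy proof of the edge-isoperimetric inequality.

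**LEMMA 2.3.** *Let $E$ be an $R$-flat space of dimension $k$, with orthogonal projector $\Pi$. Define $C_i:E\to E$ by $C_iF=\Pi(\xi_iF)$. Then $\sum_i\operatorname{tr}C_i^2\le2k\ln R$.*

*Proof.* Assume $k>0$, and let the cube have $n$ coordinates. Put $\rho=\Pi/k$, $S(\rho)=-\operatorname{tr}\rho\ln\rho$, and $\Delta_i\rho=(\rho+\xi_i\rho\xi_i)/2$, where $\xi_i$ acts by multiplication.

The difference $S(\Delta_i\rho)-S(\rho)$ is the relative entropy of $\rho$ with respect to $\Delta_i\rho$. Relative entropy does not increase under trace-preserving completely positive maps [13], and the $\Delta_i$ are commuting maps of this kind. Telescoping gives

$$S(\Delta_1\cdots\Delta_n\rho)-S(\rho)\le\sum_i\big(S(\Delta_i\rho)-S(\rho)\big).$$

The matrix $\Delta_1\cdots\Delta_n\rho$ is the diagonal part of $\rho$, and flatness bounds its entries by $R/(2^nk)$. Since $S(\rho)=\ln k$, the left side is at least $n\ln2-\ln R$.

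If $C_i$ has eigenvalues $\lambda_j$, then those of $\Delta_i\rho$ are $(1\pm\lambda_j)/(2k)$, apart from zeros. The binary entropy of $(1+\lambda)/2$ is at most $\ln2-\lambda^2/2$. So the $i$th term on the right is at most $\ln2-\operatorname{tr}C_i^2/(2k)$. □

The third lemma is the main step. It represents conditional means of squares by low-degree polynomials with no error term, which is why the size of $\varepsilon$ will not matter.

**LEMMA 2.4.** *Let $U$ be a space of functions on $\{\pm1\}^{l\times b}$ containing the constants, with $\dim U\le k$. Let $0\le d<l$, $L=\sum_{j\le d}\binom lj$ and $R=k2^lb^{l-d}$. Suppose that*

$$k(16l^2\ln R)^l<b^d. \tag{3}$$

*Then there exist $h\not\equiv0$, $\gamma\in[b]^l$, $k_0\le kL$, a linear map $u\mapsto g_u$ from $U$ to $\Re^{k_0}$-valued polynomials of degree at most $d$ on $\{\pm1\}^l$, and symmetric matrices $0\preceq Z(\zeta)\preceq2I$ such that*

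$$\mathbb E[h^2u^2\mid\xi_\gamma=\zeta]=g_u(\zeta)^TZ(\zeta)g_u(\zeta)\quad\text{for all }u,\zeta. \tag{4}$$

*Moreover, $\Pr(Z(\zeta)\not\succeq\sigma I)\le\sigma k_0$ for $0<\sigma\le1$.*

*Proof.* Consider the span of the functions $\chi_Tu$, where $u\in U$ and $T$ consists of at most $l-d$ positions in distinct rows. Its dimension is at most $R$. Multiply it by the function $h$ of Lemma 2.2 to obtain an $R$-flat space $E_0$. Put $t=1/(2l)$.

Given $\gamma$ and $\zeta$, define $E_1,\dots,E_l$ recursively. Compress multiplication by $\zeta_i\xi_{i,\gamma_i}$ to $E_{i-1}$, as in Lemma 2.3. Take the span of the eigenvectors with eigenvalue greater than $t$, and let $E_i$ be its restriction to the half-cube $\xi_{i,\gamma_i}=\zeta_i$. On this span, restriction does not decrease the mean square. Hence $E_i$ is $R$-flat on the smaller cube.

By Lemma 2.3, the quantity $\dim E_i$, summed over $\zeta_i$ and averaged over $\gamma_i$, is at most $2\ln R\,\dim E_{i-1}/(t^2b)$. Consequently (3) gives

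$$\mathbb E_\gamma\sum_\zeta\dim E_l\le R\,(8l^2\ln R/b)^l<1.$$

Fix $\gamma$ such that $E_l=\{0\}$ for every $\zeta$. We claim that every function $f$ supported on $\{\xi_\gamma=\zeta\}$ satisfies

$$\|F-f\|^2\ge\Big(\frac{1-t}2\Big)^l\|f\|^2\qquad(F\in E_0). \tag{5}$$

To prove this, extend all functions by zero and take norms on the original cube. Start with $F_0=F$. Split $F_{i-1}=F'+F''$, where $F'$ belongs to the eigenvalues greater than $t$ and $F''$ to the others. Let the subscripts $+$ and $-$ denote restriction to $\zeta_i\xi_{i,\gamma_i}=\pm1$.

The functions $F'$ and $F''$ are orthogonal with respect to both the inner product and the compressed operator, hence on each half separately. Therefore

$$\|F''_+\|^2\le\frac{1+t}{1-t}\|F''_-\|^2\le\frac{1+t}{1-t}\|(F_{i-1})_-\|^2.$$

Put $F_i=F'_+\in E_i$. The triangle and Cauchy–Schwarz inequalities give

$$\|F_i-f\|\le\|(F_{i-1})_+-f\|+\|F''_+\|\le\Big(\frac2{1-t}\Big)^{1/2}\|F_{i-1}-f\|.$$

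Since $F_l=0$, this proves (5).

Let $H$ be the span of the functions $\chi_S(\xi_\gamma)hu$ with $|S|>d$ and $u\in U$. Multiplication by $\chi_{[l]}(\xi_\gamma)$ is an isometry that maps $H$ into $E_0$ and $f$ to $\pm f$. So (5) also holds for $F\in H$.

Let $Q$ be the orthogonal projector onto $H^\perp$, let $\Pi_\zeta$ be multiplication by the indicator of $\{\xi_\gamma=\zeta\}$, and define

$$g_u(\zeta)=2^lQ\Pi_\zeta(hu)=\sum_{|S|\le d}\chi_S(\zeta)\,Q\big(\chi_S(\xi_\gamma)hu\big).$$

These vectors span a space of dimension $k_0\le kL$, which we identify isometrically with $\Re^{k_0}$. Let $Q_0$ be its projector, so that $g_u(\zeta)=2^lQ_0\Pi_\zeta(hu)$.

The left side of (4) equals $P_\zeta(u)=2^l\|\Pi_\zeta(hu)\|^2$. By (5), by $(1-t)^l\ge1/2$, and by bounding the operator norm of $Q_0\Pi_\zeta$ by its Frobenius norm,

$$\tfrac12P_\zeta(u)\le|g_u(\zeta)|^2\le\theta(\zeta)P_\zeta(u),\qquad\theta(\zeta)=2^l\operatorname{tr}(Q_0\Pi_\zeta).$$

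Thus the quadratic form $P_\zeta$ factors through $u\mapsto g_u(\zeta)$. This defines $Z(\zeta)$ on the range of that map, and we let it be the identity on the orthogonal complement. Then $Z(\zeta)\preceq2I$, and $Z(\zeta)\succeq\sigma I$ whenever $\theta(\zeta)\le1/\sigma$. As $\mathbb E\theta=k_0$, Markov's inequality finishes the proof. □

The fourth lemma gives a low-degree approximation of the kind introduced in [12]. We recall coordinatewise smoothing of matrix square roots from recent work on exponential bounds at a fixed shift, and claim no novelty for it. The square-root estimate is the argument of Powers and Størmer [18].

**LEMMA 2.5.** *Let $F$ map $\{\pm1\}^{p\times a}$ to positive semidefinite matrices. For each $\pi\in[a]^p$ there is a positive semidefinite block matrix $\Gamma=(\Gamma_{S,S'})_{S,S'\subseteq[p]}$ such that*

$$\mathbb E[F\mid\zeta_\pi=z]=\sum_{S,S'}a^{-(|S|+|S'|)/4}\chi_S(z)\chi_{S'}(z)\Gamma_{S,S'}, \tag{6}$$

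*and $\mathbb E_\pi\|\Gamma\|_{\rm F}^2\le4^p\,\mathbb E\|F\|_{\rm F}^2$.*

*Proof.* Fix $\pi_1$ and all rows but the first. Let $F_\pm$ be the mean of $F$ given $\zeta_{1,\pi_1}=\pm1$. Put $H_\pm=F_\pm^{1/2}$, $H_0=(H_++H_-)/2$ and $H_1=(H_+-H_-)/2$. Then

$$F_\pm=[I,\ \pm a^{-1/4}I]\;F'\;[I,\ \pm a^{-1/4}I]^T,\qquad F'=[H_0,\ a^{1/4}H_1]^T[H_0,\ a^{1/4}H_1].$$

If $x$ is a unit eigenvector of $H_+-H_-$ with eigenvalue $\lambda$, then

$$|x^T(F_+-F_-)x|=|\lambda|\,x^T(H_++H_-)x\ge\lambda^2.$$

Hence $\|H_1^2\|_{\rm F}\le\|F_+-F_-\|_{\rm F}/4$, and

$$\|F'\|_{\rm F}=\|H_0^2+\sqrt a\,H_1^2\|_{\rm F}\le\Big\|\frac{F_++F_-}2\Big\|_{\rm F}+\frac{\sqrt a}2\Big\|\frac{F_+-F_-}2\Big\|_{\rm F}.$$

The matrix $(F_+-F_-)/2$ is the coefficient of $\zeta_{1,\pi_1}$ in $F$. Averaging over $\pi_1$ and the other rows, Bessel's inequality gives $\mathbb E\|F'\|_{\rm F}^2\le4\,\mathbb E\|F\|_{\rm F}^2$. Now apply the same step to $F'$ and the second row, and continue through all $p$ rows. □

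The last lemma is Grigoriev's construction [6]. Assume $\nu\ge8$, and put

$$K=\lfloor\eta\nu/16\rfloor,\qquad\psi_A=\chi_{\delta(A)}\prod_{v\in A}c_v,\qquad\mu=\sum_{|A|\le\nu/4}\psi_A.$$

**LEMMA 2.6.** *The coefficients of $\mu$ lie in $\{0,\pm1\}$, $\mathbb E\mu=1$, and $\mu\cdot\operatorname{viol}$ is $K$-high. For every $g$ of degree at most $K$ there is $\bar g$ with $\deg\bar g\le\deg g$ such that $\mu(g-\bar g)$ is $K$-high and $\mathbb E\mu g^2=\mathbb E\mu\bar g^2=\mathbb E\bar g^2$.*

*Proof.* We have $\psi_A\psi_{A'}=\psi_{A\triangle A'}$, and by expansion the terms of $\mu$ have distinct monomials. If $|A'|\le\nu/8$, every term $\psi_A$ that survives in $\mu(1-\psi_{A'})$ has $\nu/8<|A|\le3\nu/8$. So this product is $2K$-high. In particular, so is $\mu\cdot\operatorname{viol}=\frac12\sum_v\mu(1-\psi_{\{v\}})$.

Call edge sets $S,S'$ of size at most $K$ equivalent if $S\triangle S'=\delta(A')$ with $|A'|\le\nu/4$. Expansion then forces $|A'|\le\nu/8$, so the relation is transitive. Choose a smallest representative of each class. Obtain $\bar g$ from $g$ by replacing each $\chi_S$ with $\chi_S\psi_{A'}$, the signed monomial of its representative.

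Then $\mu(g-\bar g)$ is $K$-high, so it is orthogonal to $g+\bar g$. Finally, $\mathbb E\mu\chi_S\chi_{S'}=0$ for distinct representatives. □

*Proof of Theorem 2.1.* Choose a constant $a$ such that $a^K\ge2^{36p}$ for large $p$, and put $l=ap$. Next choose a constant $\kappa>0$ so small that $d=\lfloor\kappa p\rfloor$ satisfies $d\le K$ and $L\le2^p$. Let $b=p^{C'}$ for an integer $C'>4a/\kappa$. With $k=2^p$ we have $\ln R=O(p\ln p)$. For large $p$ the left side of (3) is then at most $p^{4ap}$, so (3) holds. Put $B=ab$.

Suppose that $\dim U\le2^p$. Cut each row of $\xi$ into $a$ rows of length $b$, and apply Lemma 2.4. Then $k_0\le4^p$, and we may regard $\zeta$ as a $p\times a$ array. For every $\pi\in[a]^p$, the vector $(\xi_\gamma)_\pi$ has the form $\xi_\omega$. Multiply the corresponding sum-of-squares identity by $h^2$ and use (4). For all $\pi$ and $s$ this gives

$$\operatorname{viol}(s\circ\zeta_\pi)\,g_0^TZg_0=\varepsilon\,g_0^TZg_0+\sum_{j\ge1}g_j^TZg_j, \tag{7}$$

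where all $g_j$ have degree at most $d$. Here $g_0$ is the polynomial attached to $u\equiv1$. It is independent of $\pi$ and $s$, and it is nonzero because $h\not\equiv0$. We shall find a linear functional that vanishes on the left side of (7) and is positive on the right side.

*Choice of $\pi$ and $s$.* Put $\sigma=2^{-4p-2}$, $G=\{\zeta:Z(\zeta)\succeq\sigma I\}$ and $Z'=Z-\sigma1_GI\succeq0$. Let $\varphi=(\chi_T(\zeta))_{|T|\le d}$. Apply Lemma 2.5 to $F=(\varphi\varphi^T)\otimes Z'$. Since $\|F\|_{\rm F}\le2L\sqrt{k_0}\le2^{2p+1}$, we obtain $\mathbb E_\pi\|\Gamma\|_{\rm F}^2\le2^{6p+2}$.

Let $\mathcal H$ be spanned by the functions $Z_{ij}\chi_T\chi_{T'}\chi_J$, where $|T|,|T'|\le d$ and $J$ consists of at most $p-K$ positions in distinct rows. Then

$$\dim\mathcal H\le k_0^2L^22^pa^{p-K}\le2^{-29p}a^p.$$

The $a^p$ functions $\chi^\pi=\prod_e\zeta_{e,\pi_e}$ are orthonormal. Their projections $\tilde\chi^\pi$ onto $\mathcal H$ therefore satisfy $\sum_\pi\|\tilde\chi^\pi\|^2\le\dim\mathcal H$. By Markov's inequality we can fix $\pi$ with

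$$\|\Gamma\|_{\rm F}\le2^{3p+2},\qquad\|\tilde\chi^\pi\|\le2^{-14p}. \tag{8}$$

Write $\mu_s=\mu(s\circ\zeta_\pi)$. Since $\mathbb E_s\mu_s=1$ pointwise, we can fix $s$ with $\mathbb E\mu_s|g_0|^2>0$.

*The functional.* Define

$$\Lambda(f)=\mathbb E\big[(\chi^\pi-\tilde\chi^\pi)\chi^\pi\mu_sf\big]=\mathbb E\mu_sf-\mathbb E\tilde\chi^\pi\chi^\pi\mu_sf.$$

Then $\Lambda(f)=0$ whenever $\chi^\pi\mu_sf\in\mathcal H$. Multiplication by $\chi^\pi$ turns a $K$-high function of $\zeta_\pi$ into one of degree less than $p-K$. By Lemma 2.6, $\Lambda$ vanishes on the left side of (7).

Let $g$ be any $\Re^{k_0}$-valued polynomial of degree at most $d$. Expand it in the coordinates outside $\zeta_\pi$, and apply Lemma 2.6 to each coefficient as a function of $s\circ\zeta_\pi$. This yields $\bar g$ of degree at most $d$ with

$$\mathbb E\mu_s|g|^2=\mathbb E\mu_s|\bar g|^2=\mathbb E|\bar g|^2,\qquad\chi^\pi\mu_s(g-\bar g)^TZ(g+\bar g)\in\mathcal H.$$

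In particular $\Lambda(g^TZg)=\Lambda(\bar g^TZ\bar g)$. We claim that

$$\Lambda(g^TZg)\ge\frac\sigma2\,\mathbb E\mu_s|g|^2\ge0. \tag{9}$$

This is clear if $\bar g=0$, so normalize $\mathbb E|\bar g|^2=1$. Pointwise, $|\bar g|^2\le L\le2^p$ and $|\mu_s|\le2^p$. We estimate the three terms of

$$\Lambda(\bar g^TZ\bar g)=\sigma\,\mathbb E\mu_s1_G|\bar g|^2+\mathbb E\mu_s\bar g^TZ'\bar g-\mathbb E\tilde\chi^\pi\chi^\pi\mu_s\bar g^TZ\bar g.$$

Since $\Pr(\zeta\notin G)\le\sigma4^p$, the first term is at least $\sigma(1-\sigma16^p)=3\sigma/4$.

The second term is $\hat g^T\mathbb E[\mu_sF]\hat g$, where $\hat g$ is the unit vector of coefficients of $\bar g$. Substitute (6). The terms with $|S|,|S'|\le K$ form a sum of squares of polynomials of degree at most $K$, so their contribution is nonnegative by Lemma 2.6. By (8), the others contribute in absolute value at most

$$a^{-K/4}\sum_{S,S'}\|\Gamma_{S,S'}\|_{\rm F}\le2^{-9p}\,2^p\|\Gamma\|_{\rm F}\le2^{-5p+2}.$$

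The third term is at most $2^{-14p}2^p2^{p+1}$ in absolute value. For large $p$ the two losses total at most $\sigma/4$, which proves (9).

By (9) and the choice of $s$, $\Lambda$ is positive on the right side of (7). It vanishes on the left side, so (7) is impossible. □

The fixed-shift arguments mentioned in Section 1 need an approximation error smaller than the shift. Here the directions in which $\mathbb E\mu_s|g|^2$ vanishes are annihilated exactly, and the error in every other direction is relative.

## 3. Lower Bounds for Penalty Functions

A set has a *description of order $r$* if it is a linear image of a set

$$\Omega=\{\tau\in\mathcal L:\mathcal A(\tau)\succeq0\},$$

where $\mathcal L$ is a finite-dimensional affine space and $\mathcal A$ is an affine map into the symmetric $r\times r$ matrices. Coefficients are arbitrary reals. Auxiliary variables and linear equations are not counted.

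The *semidefinite size* of a function on a polyhedron is the least order of a set that agrees with its hypograph over that polyhedron. For example, (2), the function $\sum_i\sqrt{y_iw_i}$, and the Fischer–Burmeister penalty $\sum_i\big(y_i+w_i-\sqrt{y_i^2+w_i^2}\big)$ all have size $O(m)$.

We use the duality fact behind the factorization theorem of [5]:

> **(F)** An affine function that is nonnegative on $\Omega\ne\emptyset$ agrees on $\Omega$ with $c+\operatorname{tr}(Y\mathcal A(\tau))$ for some $c\ge0$ and $Y\succeq0$.

No Slater condition is needed. Restricting to the affine hull of $\Omega$, and compressing $\mathcal A$ to its range at a relative interior point, gives a strictly feasible system to which strong duality applies.

Take the graph and $B$ from Theorem 2.1. For each node $v$, let $\mathcal J_v$ be the set of the $2B^3$ equations

$$\prod_{e\in\delta(v)}\xi_{e,i_e}=\pm1,\qquad i_e\in[B].$$

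Let $\mathcal J$ be the disjoint union of the $\mathcal J_v$, and put

$$S_1=\Big\{u\in\Re_+^{\mathcal J}:\sum_{j\in\mathcal J_v}u_j=1\text{ for all }v\Big\},\qquad\ell_\xi(u)=\sum_{j\text{ violated by }\xi}u_j.$$

Let $S_2$ be the union over $\xi$ of the faces $\{u\in S_1:\ell_\xi(u)=0\}$. A point of $S_1$ lies in $S_2$ exactly when the equations in its support are consistent, which Gaussian elimination modulo 2 decides.

**PROPOSITION 3.1.** *Let $Q\subseteq S_1\setminus S_2$ be closed and contain every vertex of $S_1$ outside $S_2$. If $Q$ has a description of order $r$, then $r^2+2>2^p$.*

*Proof.* By compactness there is $\varepsilon>0$ such that $\ell_\xi\ge\varepsilon$ on $Q$ for all $\xi$. Given $(\omega,s)$, choose at each node $v$ the equation $\chi_{\delta(v)}(s\circ\xi_\omega)=c_v$. This defines a vertex $u$ of $S_1$ with $\ell_\xi(u)=\operatorname{viol}(s\circ\xi_\omega)\ge1$ for all $\xi$. So $u\in Q$, and it has a preimage $\tau\in\Omega$. By (F),

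$$\operatorname{viol}(s\circ\xi_\omega)-\varepsilon=c(\xi)+\big\|\mathcal A(\tau)^{1/2}Y(\xi)^{1/2}\big\|_{\rm F}^2,$$

where $c$ and $Y$ do not depend on $(\omega,s)$. Apply Theorem 2.1 to the span of $1$, $\sqrt c$ and the entries of $Y^{1/2}$. □

We return to (1), and first record that the penalties we shall bound do exist.

**PROPOSITION 3.2.** *Suppose that (1) is feasible. Define $\beta_0$ by restricting the minimum in (2) to the convex hull of those $\tau\in\{0,1\}^m$ for which the sum vanishes somewhere on $V$. If $f$ is Lipschitz on $V$ and bounded below on the feasible region, then for large $\alpha$ the function $f+\alpha\beta_0$ has the same infimum and minimizers on $V$ as (1).*

*Proof.* Each retained sum vanishes on a nonempty feasible face of $V$, and these faces cover the feasible region. By Hoffman's bound [8], the distance from a point of $V$ to such a face is at most a constant times the sum. So $\beta_0$ dominates a positive multiple of the distance to the feasible region. Compare each infeasible point with a nearest feasible point. □

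The function $\beta_0$ is continuous, concave and independent of $f$, and its size is at most $2^m$.

**THEOREM 3.3.** *There is $c>0$ such that, for infinitely many $m$, some feasible constraint system (1) with $q=0$, $N=-I$ and $M=I$ has the following properties.*

*(a) The polyhedron $W$ contains no lines and is given by $O(m)$ constraints with integer data of absolute value at most 2.*

*(b) Let $\beta:V\to\Re_+$ be continuous, concave and zero on the feasible region. Suppose that for every linear $f$ bounded below on the feasible region there is $\alpha>0$ such that $f+\alpha\beta$ is bounded below on $V$. Then $\beta$ has semidefinite size at least $2^{m^c}$.*

*Proof.* Introduce complementary pairs $(u_j,\bar u_j)$ for $j\in\mathcal J$, and $(t_i^+,t_i^-)$ for each position $i$ of $\xi$. Put $y=(u,t^+)$, $w=(\bar u,t^-)$ and $x=y-w$. Thus $m=2\nu B^3+pB$.

Define $W$ by the following constraints:

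- $y,w\ge0$, $\ \bar u_j\le1$ and $t_i^++t_i^-=1$;
- the sums $\sum_{j\in\mathcal J_v}u_j$ are equal for all nodes $v$;
- $\bar u_j\ge t_{i_1}^{\sigma_1}+t_{i_2}^{\sigma_2}+t_{i_3}^{\sigma_3}-2$ for each of the four sign patterns $(\sigma_1,\sigma_2,\sigma_3)$ that violate equation $j$, whose positions are $i_1,i_2,i_3$.

This gives (a).

Write the points of $V$ as $(u,z)$ with $z=(\bar u,t^+,t^-)$. Then $V=\operatorname{cone}(S_1)\times D$ for a polytope $D$. At a feasible point, $t$ encodes a sign array $\xi$. Each equation violated by $\xi$ has $\bar u_j=1$, so $\ell_\xi(u)=0$.

Conversely, for each $\xi$ let $z^\xi\in D$ encode $\xi$, with $\bar u$ the indicator of the violated equations. Then $(u,z^\xi)$ is feasible whenever $u\in\operatorname{cone}(S_1)$ and $\ell_\xi(u)=0$.

Fix a node $v_0$ and a point $z^0\in D$. For a vertex $u^*$ of $S_1$ outside $S_2$, consider the objective

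$$f(u)=\sum_{j:\,u_j^*=0}u_j-\sum_{j\in\mathcal J_{v_0}}u_j.$$

At a feasible point, one of the equations selected by $u^*$ is violated and has weight zero. The other weights at its node then already add up to the second sum. Hence $f\ge0$ on the feasible region.

On the other hand, $f(\lambda u^*)=-\lambda$. There are finitely many $u^*$, so the hypothesis of (b) gives $\varrho>0$ such that, for all large $\lambda$, the closed set

$$Q_\lambda=\{u\in S_1:\beta(\lambda u,z^0)\ge\varrho\lambda\}$$

contains all of them.

We claim that $Q_\lambda\cap S_2=\emptyset$ for large $\lambda$. Otherwise there are a fixed $\xi$, a sequence $\lambda\to\infty$, and points $u^\lambda\in Q_\lambda$ with $\ell_\xi(u^\lambda)=0$ and $u^\lambda\to u$. Concavity and nonnegativity give

$$\beta\Big(u^\lambda,\ z^\xi+\frac{z^0-z^\xi}\lambda\Big)\ge\frac1\lambda\beta(\lambda u^\lambda,z^0)+\Big(1-\frac1\lambda\Big)\beta(0,z^\xi)\ge\varrho.$$

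By continuity $\beta(u,z^\xi)\ge\varrho$, although this point is feasible. The claim follows.

If $\beta$ has size $r$, then $Q_\lambda$ has a description of order $r+|\mathcal J|$. Proposition 3.1 gives $r\ge2^{p/3}$ for large $p$. Since $m$ is polynomial in $p$, (b) follows. □

In these instances the lower level says that $y$ minimizes $\sum_iy_i$ subject to $y\ge x$ and $y\ge0$. They are therefore bilevel linear programs with joint constraints. The differentiable formulation on the right of (2) meets the same obstruction.

**COROLLARY 3.4.** *For the instances of Theorem 3.3, let $T$ be a compact set with a description of order $r$. Let $\phi(x,y;\tau)\ge0$ on $V\times T$ be affine in $(x,y)$ and affine in $\tau$, with $\min_T\phi=0$ at every feasible point. Suppose that for every linear $f$ bounded below on the feasible region, $f+\alpha\phi$ is bounded below on $V\times T$ for some $\alpha>0$. Then $r\ge2^{m^c}-1$.*

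*Proof.* The function $\beta=\min_T\phi$ satisfies the hypotheses of Theorem 3.3(b). By (F), $t\le\beta(x,y)$ exactly when $\phi(x,y;\cdot)-t$, lifted to $\Omega$, equals $c'+\operatorname{tr}(Y\mathcal A(\cdot))$ for some $c'\ge0$ and $Y\succeq0$. This identity is a system of linear equations in $(x,y,t,c',Y)$. So $\beta$ has size at most $r+1$. □

Thus, in Propositions 3.1 and 3.2 of [14], boundedness on $V$ cannot be weakened to solvability of (1) by substituting another continuous concave penalty of polynomial semidefinite size. Independence of the objective is essential to this conclusion. For a given linear $f$, one can add a valid lower bound on $f$ to the constraints of $W$ and then apply [14]. We claim nothing about nonconcave penalties. The constant $c$ from our proof is small, and we do not know whether $2^{\Omega(m)}$ is necessary.

Proposition 3.1 also bears on monotone computation. Inconsistency of parity equations is known to be hard for monotone circuits [4]. Our counts of dimensions for $E_0$ and $\mathcal H$ adapt the rank method that Pitassi and Robere used for monotone span programs [17]. The passage from lifted parity constraints to extended formulations appears in [7].

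Now let a closed set be closed upward, and let it contain the indicator vector of a subset of $\mathcal J$ exactly when that subset is inconsistent. Its intersection with $S_1$ satisfies the hypotheses of Proposition 3.1. Every description of it therefore has order $2^{|\mathcal J|^{\Omega(1)}}$. For closed sets, this is the semidefinite counterpart of the lower bound sought for monotone linear programs in [10, 15].
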